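# A Two-Level Log Probability Weighted Moment Estimator Is Minimax under Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent heavy-tailed data, the log probability weighted moment estimator of the extreme value index beats the Hill estimator, at optimal levels, in most models of practical interest. We ask how much of this advantage survives serial dependence. The ratio of the two asymptotic variances always lies between the sharp bounds 4/3 and 16/9, and the advantage can vanish for all values of the second order parameter at once. We then suppose only that dependence multiplies the variance of the Hill estimator by at most $D$. We find a least favourable process, which is an explicit Markov chain, and a minimax estimator, which combines log probability weighted moments at two levels. This gives the exact asymptotic minimax length of equal-tailed confidence intervals for the index and for extreme quantiles, among all procedures. The largest gain over the Hill estimator that can be guaranteed is positive and of exact order $D^{-2}$.

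## 1 Introduction

Let $X_1,\dots,X_n$ be consecutive terms of a stationary sequence of positive random variables (r.v.'s), with distribution function (d.f.) $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. Given $\rho<0$ and $\beta>0$, we write $F\in\mathcal F(\rho,\beta)$ if $U(t):=F^{\leftarrow}(1-1/t)$ satisfies

$$U(1/w)=Cw^{-\gamma}\exp\Big\{-\gamma\int_0^w\frac{\eta(v)}{v}\,dv\Big\},\qquad|\eta(w)|\le\beta w^{-\rho},\quad0<w<1,\tag{1.1}$$

for some $C>0$ and $\gamma>0$. Here $\gamma$ is the extreme value index (EVI). The case $\eta(w)\sim\beta w^{-\rho}$ gives the usual second order model, with $A(t)=\gamma\beta t^\rho$. Throughout,

$$a:=-\rho,\qquad m_n:=n^{2a/(1+2a)}.$$

The kernel estimators of $\gamma$ (Csörgő *et al.*, 1985), and the associated estimators of an extreme quantile $Q_p:=U(1/p)$ (Weissman, 1978), are

$$\hat\gamma^K_{k,n}:=\sum_{i=1}^k\frac ikK\Big(\frac ik\Big)\ln\frac{X_{n-i+1:n}}{X_{n-i:n}},\qquad\hat Q^K_{k,n}(p):=X_{n-k:n}\Big(\frac k{np}\Big)^{\hat\gamma^K_{k,n}}.\tag{1.2}$$

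The kernel $K_H=1$ on $(0,1]$ gives the estimator of Hill (1975). The Pareto log probability weighted moment (PLPWM) estimator of Caeiro and Prata Gomes (2014),

$$\hat\gamma^{PLPWM}_{k,n}:=\frac1k\sum_{i=1}^k\Big(2-4\frac{i-1}{k-1}\Big)\ln X_{n-i+1:n},$$

is $k/(k-1)$ times the estimator with kernel $K_P(u)=2(1-u)$. Those authors show that it beats the Hill estimator, at optimal levels, when $-3.54<\rho<0$. Their setting admits weakly dependent data, but their constants are those of independent data. This raises a question: *does the advantage survive serial dependence, and if not, how much of it can any estimator keep?*

For independent data, Csörgő *et al.* (1985) found the optimal kernel, proportional to $1-u^a$. Drees (2001) obtained nearly matching minimax bounds for fixed-length confidence intervals in models of type (1.1). For dependent data, limit laws of particular estimators are given by Hsing (1991), Drees (2000, 2003), de Haan *et al.* (2016) and Chavez-Demoulin and Guillou (2017), among others. We know of no earlier determination of a least favourable dependence structure. The use of a least favourable pair to get exact confidence limits goes back to Huber (1968), and its link with linear estimators is developed in Donoho (1994).

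Section 2 introduces the new estimator. In Section 3 we bound the effect of dependence on the PLPWM estimator (Theorem 3.2). We then prove that the new estimator is optimal among kernel estimators (Theorem 3.3) and among all estimators (Theorem 3.4). Section 4 gives some numerical values.

## 2 Two-Level Log Probability Weighted Moment Estimators

Fix $D\ge1$. It will be an upper bound for the factor by which dependence multiplies the asymptotic variance of the Hill estimator. Define $q\in[0,1)$ and some related quantities by

$$\lambda:=q^{1+a}=\frac{D-1}{D+1},\qquad\pi:=q^a,\qquad\phi(s):=\frac{1-q^s}{s},\qquad\mu:=a\,\phi(1+a).$$

The *two-level estimators* $\hat\gamma^*_{k,n}$ and $\hat Q^*_{k,n}(p)$ are given by (1.2) with the kernel

$$K_*(u):=\frac{(1-u^a)_+-(q^a-u^a)_+}{\mu}.\tag{2.1}$$

This kernel is constant on $(0,q]$, decreases to zero on $[q,1]$ and has integral 1. The first term in (2.1) corresponds to the log-moments $E(\ln X\,(1-F(X))^r)$, $r\in\{0,a\}$, of the top $k$ observations. The second corresponds to the same moments of the top $qk$ observations.

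For $a=1$ and an integer $j=qk$, we get

$$\hat\gamma^*_{k,n}=\frac{k(k-1)\,\hat\gamma^{PLPWM}_{k,n}-j(j-1)\,\hat\gamma^{PLPWM}_{j,n}}{k^2-j^2},\qquad\frac jk=\sqrt{\frac{D-1}{D+1}}.\tag{2.2}$$

Asymptotically, $\hat\gamma^*_{k,n}$ is also the average of the Hill estimators at the levels $i\in[qk,k]$, with weights proportional to $i^a$. Unweighted averages of this kind were proposed by Resnick and Stărică (1997).

We shall need the constants

$$c:=\frac{1-\pi\lambda}{1-\lambda},\qquad b_*:=\int_0^1u^aK_*(u)\,du=\frac c{1+2a},\qquad\sigma_*^2:=\frac{c-b_*}{\mu}=\frac{2ab_*}{\mu}.\tag{2.3}$$

Direct substitution gives

$$\frac{\sigma_*^2}{D}=\frac{\phi(1+2a)}{\phi(2+2a)},\qquad(1+a)\,b_*=\frac{\phi(1+2a)}{\phi(1+a)}.\tag{2.4}$$

## 3 Asymptotic Results

### 3.1 Limiting Distribution under Serial Dependence

Write $X_t=U(1/W_t)$, where $(W_t)$ is stationary with standard uniform margins. As is usual for minimax statements, both $F$ and the law of $(W_t)$ may change with $n$. All levels are of the optimal order, $k\sim\kappa m_n$ with $\kappa>0$. Put

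$$\tau:=k/n,\qquad N_n(x):=\#\{t\le n:W_t\le\tau x\},\qquad e_n(x):=\frac{N_n(x)-kx}{\sqrt k}.$$

For a finite measure $\nu$ on $(0,1]$, let

$$\langle f,g\rangle_\nu:=\int_0^\infty fg\,du+\frac12\int_{(0,1]}\int_0^\infty\{f(u)g(\theta u)+f(\theta u)g(u)\}\,du\,\nu(d\theta).\tag{3.1}$$

We express weak dependence through two conditions.

**(D1)** For each $x_0$ there is an $M$ such that, for large $n$, $\operatorname{Var}(e_n(y)-e_n(x))\le M(|y-x|+1/k)$ for all $x,y\in[0,x_0]$.

**(D2)** For some $\nu$, the finite-dimensional distributions of $e_n$ converge to those of a centred Gaussian process with covariance $r(x,y)=\langle1_{(0,x]},1_{(0,y]}\rangle_\nu$.

Since $r$ is homogeneous, these conditions do not depend on $\kappa$. We put $D_\nu:=1+\nu((0,1])$. Independent data have $\nu=0$.

**Remark 3.1.** The covariance in (D2) is the one obtained under the usual mixing conditions (Drees, 2003),

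$$r(x,y)=\min(x,y)+\sum_{j\ge1}\{R_j(x,y)+R_j(y,x)\},$$

where $R_j(x,y)=\lim_{\tau\to0}\tau^{-1}P(W_0\le\tau x,W_j\le\tau y)$. Indeed, each $R_j$ has a spectral representation $\int\min(\omega x,(1-\omega)y)\,H_j(d\omega)$ (de Haan and Ferreira, 2006, Chapter 6). Take for $\nu$ the image of $2\min(\omega,1-\omega)\sum_jH_j(d\omega)$ under $\theta=\min(\omega,1-\omega)/\max(\omega,1-\omega)$.

Let $\mathcal K$ be the class of kernels $K$, of either sign, with the following properties. They vanish on $(1,\infty)$ and have integral 1. The function $\Psi(u):=uK(u)$ is absolutely continuous on $[0,1]$, with $\Psi(0)=0$ and $|\Psi'(u)|\le Mu^{-\zeta}$ for some $M$ and some $\zeta\in[0,1/2)$. The class contains $K_H$, $K_P$ and $K_*$.

The next theorem is of a known type. We prove it because we need laws that vary with $n$, and this particular form of the variance.

**Theorem 3.1.** *Let $F\in\mathcal F(\rho,\beta)$ and $K\in\mathcal K$, and assume (D1) and (D2). Then*

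$$\sqrt k\Big(\frac{\hat\gamma^K_{k,n}}{\gamma}-1-\int_0^1K(u)\eta(\tau u)\,du\Big)\xrightarrow{d}N(0,\sigma_K^2),\qquad\sigma_K^2:=\langle K,K\rangle_\nu.$$

*For several kernels the convergence is joint, with covariances (3.1). If $k/(np)\to\infty$, the same holds with $\hat\gamma^K_{k,n}/\gamma-1$ replaced by $\ln(\hat Q^K_{k,n}(p)/Q_p)\big/\{\gamma\ln(k/(np))\}$.*

*Proof.* Let $x_i:=W_{i:n}/\tau$ and $B_n(x):=\sqrt k\int_0^{\tau x}\eta(v)\,dv/v$. By (1.1),

$$\frac{\hat\gamma^K_{k,n}}\gamma=\int_0^\infty\Psi\Big(\frac{N_n(x)}k\Big)\frac{dx}x+\frac1{\sqrt k}\sum_{i=1}^k\Psi\Big(\frac ik\Big)\{B_n(x_{i+1})-B_n(x_i)\}.\tag{3.2}$$

By (D1) and monotonicity, $\max_{i\le k+1}|x_i-i/k|\to0$ in probability. The functions $B_n$ are bounded and equicontinuous on $[0,2]$. After summation by parts, the sum in (3.2) is therefore

$$\Psi(1)B_n(1)-\int_0^1\Psi'B_n\,du+o_p(1)=\sqrt k\int_0^1K(u)\eta(\tau u)\,du+o_p(1).$$

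With probability tending to one, the integral in (3.2) can be restricted to $(0,2)$. Write $\Psi(u)=\Psi_0(u)-K(1)1_{\{u>1\}}$, where $\Psi_0(u):=\Psi(\min(u,1))$. We have $|\Psi_0(y)-\Psi_0(x)|\le2Mx^{-\zeta}|y-x|$. Also $E|e_n(x)|=O(\sqrt x)$ uniformly on $(0,2]$, by (D1) if $x\ge1/k$ and by $E|e_n(x)|\le2\sqrt k\,x$ otherwise. The delta method at almost every $x$ and dominated convergence give

$$\sqrt k\int_0^2\{\Psi_0(N_n(x)/k)-\Psi_0(x)\}\frac{dx}x=\int_0^1\Psi'(x)e_n(x)\frac{dx}x+o_p(1).$$

The jump of $\Psi$ contributes $K(1)\sqrt k\ln x_{k+1}$. The event $\{\sqrt k(x_{k+1}-1)\le z\}$ equals $\{-e_n(1+z/\sqrt k)<z\}$, and $e_n(1+z/\sqrt k)=e_n(1)+o_p(1)$ by (D1). Taking $z$ in a fine finite grid, as in Ghosh (1971), we get $\sqrt k\ln x_{k+1}=-e_n(1)+o_p(1)$.

Up to $o_p(1)$, the statistic in the theorem thus equals

$$\int_0^1\Psi'(x)e_n(x)\frac{dx}x-K(1)e_n(1).$$

By (D1) and the bound on $E|e_n(x)|$, this is approximated in $L^1$, uniformly in large $n$, by finite linear combinations of values of $e_n$. By (D2) it is asymptotically normal. Since $0\le r(x,y)\le D_\nu\sqrt{xy}$, Fubini's theorem and an integration by parts show that the limiting variance is $\langle TK,TK\rangle_\nu$, where

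$$Tf(u):=\int_u^\infty\frac{f(v)}v\,dv-f(u).\tag{3.3}$$

The operator $T$ multiplies Mellin transforms by $(1-s)/s$, which has modulus one on $\operatorname{Re}s=1/2$. It is thus an isometry of $L^2(0,\infty)$ that commutes with dilations, and $\langle TK,TK\rangle_\nu=\langle K,K\rangle_\nu$. Joint convergence follows by linearity.

Finally, (1.1) gives

$$\gamma^{-1}\ln\frac{\hat Q^K_{k,n}(p)}{Q_p}=\Big(\frac{\hat\gamma^K_{k,n}}\gamma-1\Big)\ln\frac k{np}-\ln x_{k+1}+O_p(\tau^a),$$

and the last two terms are $O_p(k^{-1/2})$. ∎

In particular, $\sigma_H^2=D_\nu$. The relative bias is at most $\beta b_K\tau^a$, with

$$b_K:=\int_0^1u^a|K(u)|\,du,\qquad b_H=\frac1{1+a}.$$

For $K\ge0$ this is the usual bias constant. For signed kernels it is the worst case over (1.1). Following de Haan and Peng (1998) and Caeiro and Prata Gomes (2014), we compare asymptotic root mean squared errors at optimal levels through

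$$AREFF_{K|H}:=\Big(\Big(\frac{\sigma_H}{\sigma_K}\Big)^{2a}\frac{b_H}{b_K}\Big)^{1/(1+2a)}.$$

Values above 1 favour $K$.

**Theorem 3.2.** *Under (D1) and (D2), the ratio $v:=\sigma_P^2/\sigma_H^2$ of the PLPWM and Hill variances satisfies*

$$4/3\le v\le16/9,$$

*and both constants are best possible. We have $AREFF_{P|H}<1$ for every $\rho<0$ if and only if $v\ge\sqrt e$. This happens for some $m$-dependent sequences.*

*Proof.* Put $\bar\nu:=\delta_1+\nu$. From (3.1),

$$\sigma_P^2=\int\Big(2-\frac{2\theta}3\Big)\bar\nu(d\theta),\qquad\langle K_H,K_P\rangle_\nu=\int\frac{3-\theta}2\,\bar\nu(d\theta)=\frac34\sigma_P^2.\tag{3.4}$$

The first identity gives $v\ge4/3$, with equality for independent data. The second is a covariance, so $\frac34\sigma_P^2\le\sigma_H\sigma_P$ and $v\le16/9$.

Now let $W_t$ be the decreasing uniform transform of $\max_{1\le j\le m}\psi_jY_{t-j}$, where the $Y_t$ are independent unit Fréchet r.v.'s and $\psi_1\ge\dots\ge\psi_m>0$. Condition (D1) follows from $m$-dependence. Condition (D2) follows from the central limit theorem for $m$-dependent arrays with uniformly negligible terms, with

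$$r(x,y)=\frac{\sum_{i,j}\min(\psi_ix,\psi_jy)}{\sum_j\psi_j},\qquad\nu=\frac{2\sum_{i<j}\psi_j\,\delta_{\psi_j/\psi_i}}{\sum_j\psi_j}.$$

Take $\psi_j=j^{-2}$ and let $m\to\infty$. Then $\sum_{i<j}\psi_j\sim\ln m$ and $\sum_{i<j}\psi_j^2/\psi_i\sim\frac13\ln m$. Hence $v\to2-2/9=16/9>\sqrt e$.

Lastly, $AREFF_{P|H}^{1+2a}=v^{-a}(1+a/2)$, and $(1+a/2)^{1/a}$ increases strictly to $\sqrt e$ as $a\downarrow0$. ∎

**Remark 3.2.** Independence is therefore the most favourable case for the PLPWM estimator. Ordinary dependence can remove its advantage: for the max-autoregressive weights $\psi_j=(2/3)^j$, we get $v\to124/75>\sqrt e$ as $m\to\infty$.

### 3.2 A Least Favourable Markov Chain

Let $(V_t)$ be the following Markov chain on $(0,1)$. If $V_t<q$, then $V_{t+1}=V_t/q$ with probability $\pi$. In all other cases the chain *restarts*, and $V_{t+1}$ is a fresh uniform r.v. The uniform law is stationary, and we denote the law of the stationary chain by $P_0$. With $W_t=V_t$, large observations come in clusters that decay geometrically and end at a random time.

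On $L^2(0,\infty)$, with inner product $(\cdot,\cdot)$, define the mutually adjoint operators

$$Sf(u):=\pi f(u/q),\qquad S^*f(u):=\lambda f(qu).$$

If $D=1$, we set $S=0$, and the $V_t$ are independent. Since $S^*S=SS^*=\pi\lambda I$ and $\pi\lambda<1$,

$$\Gamma:=I+\sum_{j\ge1}(S^j+S^{*j})=(1-\pi\lambda)(I-S^*)^{-1}(I-S)^{-1}.\tag{3.5}$$

Thus $\Gamma$ is positive definite. Moreover $(f,\Gamma g)=\langle f,g\rangle_{\nu_*}$, where

$$\nu_*:=2\sum_{j\ge1}\lambda^j\delta_{q^j},\qquad D_{\nu_*}=\frac{1+\lambda}{1-\lambda}=D.$$

We shall use one standard inequality. Suppose that all transition laws of a stationary chain dominate $\delta>0$ times one probability measure. Its uniform mixing coefficients are then at most $(1-\delta)^j$. Correlations are at most twice the square root of these coefficients (Ibragimov, 1962), so

$$\operatorname{Var}\sum_{t\le n}g(V_t,V_{t+1})\le M_\delta\,n\,Eg(V_1,V_2)^2.\tag{3.6}$$

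Under $P_0$ this holds with $\delta=1-\pi$.

**Lemma 3.1.** *For $\chi\in L^4(0,\infty)$ with bounded support, put $\Delta_t(\chi):=\chi(V_{t+1}/\tau)-E_0[\chi(V_{t+1}/\tau)\mid V_t]$ and $s_\chi^2:=(1-\pi\lambda)\|\chi\|^2$. Under $P_0$,*

$$\max_{t\le n}\frac{|\Delta_t(\chi)|}{\sqrt k}\xrightarrow{L^2}0,\qquad\frac1k\sum_{t\le n}\Delta_t(\chi)^2\xrightarrow{p}s_\chi^2,\qquad\frac1{\sqrt k}\sum_{t\le n}\Delta_t(\chi)\xrightarrow{d}N(0,s_\chi^2).$$

*The sequence $W_t=V_t$ satisfies (D1) and (D2) with $\nu=\nu_*$, and*

$$e_n(x)=k^{-1/2}\sum_{t\le n}\Delta_t\big((I-S)^{-1}1_{(0,x]}\big)+o_p(1).\tag{3.7}$$

*Proof.* For small $\tau$,

$$E_0[\chi(V_{t+1}/\tau)\mid V_t]=(S\chi)(V_t/\tau)+\tau\,(1-\pi1_{\{V_t<q\}})\int\chi.\tag{3.8}$$

Hence $E_0\Delta_t^2=\tau(\|\chi\|^2-\|S\chi\|^2)+O(\tau^2)=\tau s_\chi^2+O(\tau^2)$, and $E_0\Delta_t^4=O(\tau)$. The fourth moment bound gives the first limit and, with (3.6), the second. For martingale differences, these two limits imply the third (McLeish, 1974).

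Condition (D1) follows from (3.6). Take $\chi=(I-S)^{-1}1_{(0,x]}$, which is bounded and supported in $(0,x]$. Summing (3.8) over $t$ and centring gives (3.7). The telescoping terms contribute $O(k^{-1/2})$, and the last term of (3.8) contributes $O_p(\sqrt\tau)$, by (3.6). Since $\Delta_t$ is linear in $\chi$, (D2) follows from (3.7) and (3.5). ∎

The next identity matches the chain with the kernel (2.1).

**Lemma 3.2.** *The function $h:=\mu\Gamma K_*$ is continuous and non-increasing. It equals $c-u^a$ on $(0,1]$, and for all $u>0$,*

$$0\le c-h(u)\le u^a,\qquad0\le h(u)\le c\,u^{-1-a}.\tag{3.9}$$

*Moreover, $(K_*,\Gamma K_*)=\sigma_*^2$.*

*Proof.* Let $L(u):=(1-u^a)_+$. Then $SL(u)=(q^a-u^a)_+$, so $\mu K_*=(I-S)L$. By (3.5),

$$h=(1-\pi\lambda)(I-S^*)^{-1}L,\qquad\text{that is,}\qquad h(u)=(1-\pi\lambda)\sum_{j\ge0}\lambda^j(1-\pi^ju^a)_+.\tag{3.10}$$

Without the positive parts, the right-hand side sums to $c-u^a$. This gives the value on $(0,1]$ and the first pair of inequalities. The $j$-th term vanishes unless $\lambda^j<u^{-1-a}$, which gives the second pair. Finally, $\mu(K_*,\Gamma K_*)=\int K_*h=c-b_*$. ∎

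### 3.3 Comparison of Kernel Estimators at Optimal Levels

Define

$$\mathcal E(\rho,D):=\left(\frac{\phi(2+2a)^a\,\phi(1+a)}{\phi(1+2a)^{1+a}}\right)^{1/(1+2a)}.$$

**Theorem 3.3.** *Let $\rho<0$ and $D\ge1$.*

1. *For every sequence satisfying (D1) and (D2) with $D_\nu\le D$, we have $\sigma^2_{K_*}/D_\nu\le\sigma_*^2/D$ and $AREFF_{K_*|H}\ge\mathcal E(\rho,D)$.*
2. *For the chain $P_0$, every $K\in\mathcal K$ has $AREFF_{K|H}\le\mathcal E(\rho,D)$. Equality holds only if $K(u)=sK_*(su)$ for some $s$, which amounts to a change of $k$.*
3. *We have $\mathcal E(\rho,D)>1$ and, as $D\to\infty$,*

$$\mathcal E(\rho,D)=1+\frac{a}{6(1+a)(1+2a)}\,\frac1{D^2}+O(D^{-4}).$$

*Proof.* (1) We have $\int K_*(u)K_*(\theta u)\,du\le K_*(0)$, with equality for $\theta\le q$. Therefore

$$\frac{\sigma^2_{K_*}}{D_\nu}\le K_*(0)-\frac{K_*(0)-\|K_*\|^2}{D_\nu}\le K_*(0)-\frac{K_*(0)-\|K_*\|^2}{D}.$$

Both inequalities are equalities for $\nu_*$, which is carried by $(0,q]$. By Lemma 3.2, the right-hand side is thus $\sigma_*^2/D$. The bound on $AREFF$ follows from (2.4).

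(2) Let $s:=\sigma_K^2/\sigma_*^2$ and $K_s(u):=K(u/s)/s$. Then $\int K_s=1$ and $(K_s,\Gamma K_s)=\sigma_*^2$. By (3.9) and the Cauchy–Schwarz inequality,

$$c-s^ab_K\le\int K_sh=\mu\,(K_s,\Gamma K_*)\le\mu\sigma_*^2=c-b_*.$$

This says that $\sigma_K^{2a}b_K\ge\sigma_*^{2a}b_*$. Equality forces $K_s=K_*$.

(3) The function $\phi(s)=\int_q^1u^{s-1}du$ is strictly log-convex, and $a(2+2a)+(1+a)=(1+a)(1+2a)$. Hence $\mathcal E>1$. With $q=e^{-2y}$,

$$\ln\phi(s)=\ln(2y)-sy+\ln\frac{\sinh(sy)}{sy}.\tag{3.11}$$

It follows that $(1+2a)\ln\mathcal E=a(1+a)y^2/6+O(y^4)$. Finally, $y=1/((1+a)D)+O(D^{-3})$. ∎

For $D=1$, part 2 is the optimality of the kernel of Csörgő *et al.* (1985). The two corollaries below show that beating the Hill estimator does not require the value of $\rho$, but does require a bound on the dependence.

**Corollary 3.1.** *The estimator (2.2), that is, the kernel (2.1) computed with $a=1$, has $AREFF>1$ relative to the Hill estimator for every $\rho\in[-3,0)$ and every sequence satisfying (D1) and (D2) with $D_\nu\le D$.*

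*Proof.* Here $q^2=(D-1)/(D+1)$. By Theorem 3.3 and (2.4), the variance ratio is at most $\phi(3)/\phi(4)$. At the true $a=-\rho$, the bias ratio is $\phi(2+a)/\phi(2)$. With $\omega:=(\ln\phi)'$, it is therefore enough to show that

$$\frac1a\int_2^{2+a}\omega<\int_3^4\omega.$$

The function $\omega$ is increasing and strictly concave. For $q=0$ it is $-1/s$. For $q>0$, concavity follows from (3.11) and Lazarević's inequality $(\sinh x/x)^3>\cosh x$. For $a\le3$, the mean of $\omega$ over $[2,2+a]$ is thus at most its mean over $[2,5]$. That mean is smaller than the mean over the concentric interval $[3,4]$. ∎

**Corollary 3.2.** *Let $\rho<0$ and $K\in\mathcal K$, $K\ne K_H$. For the chain $P_0$ with $D$ large enough, $AREFF_{K|H}<1$.*

*Proof.* The function $\theta\mapsto\int K(u)K(\theta u)\,du$ is continuous and bounded in modulus by $\|K\|^2\theta^{-1/2}$. As $D\to\infty$, the Riemann sums $(K,\Gamma K)/D$ therefore converge to its integral against $(1+a)\theta^a\,d\theta$. That integral is $[K,K]$, where

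$$[f,g]:=\frac{1+a}2\iint f(u)g(v)\frac{\min(u,v)^a}{\max(u,v)^{1+a}}\,du\,dv.$$

This is an inner product, because the ratio in the integrand equals $(1+2a)(uv)^a\int_{\max(u,v)}^\infty t^{-2-2a}dt$.

We have $[K_H,K_H]=1$ and $2a[f,K_H]=\int fh_1$. Here $h_1(u)=1+2a-(1+a)u^a$ for $u\le1$, and $h_1(u)=au^{-1-a}$ for $u>1$. By the arithmetic–geometric mean inequality, $0\le1+2a-h_1(u)\le(1+a)u^a$ for all $u$. With $s:=[K,K]$, the argument of Theorem 3.3(2) gives

$$1+2a-(1+a)s^ab_K\le2a[K_s,K_H]<2a.$$

The inequality is strict because no other member of $\mathcal K$ is a rescaling of $K_H$. Hence $[K,K]^ab_K>b_H$. ∎

### 3.4 Comparison with All Estimators

Kernel estimators ignore the time order of the data. One might hope to do better by declustering, or by modelling the clusters. We now show that this is impossible in the minimax sense.

Let $\mathcal M(\rho,\beta,D)$ be the set of all sequences of stationary laws, indexed by $n$, that have margins in $\mathcal F(\rho,\beta)$ and satisfy (D1) and (D2) with $D_\nu\le D$. Fix $\alpha\in(0,1/2)$ and put $z:=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal d.f. Let $p=p_n$ be such that $d_n:=m_n/(np)\to\infty$.

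**Definition 3.1.** Let $\hat\gamma_n$ and $\hat Q_n>0$ be any measurable functions of $(X_1,\dots,X_n)$. Their normalized errors are, respectively,

$$\mathrm{err}_n:=\sqrt{m_n}\Big(\frac{\hat\gamma_n}\gamma-1\Big)\qquad\text{and}\qquad\mathrm{err}_n:=\frac{\sqrt{m_n}}{\gamma\ln d_n}\ln\frac{\hat Q_n}{Q_p}.$$

An estimator has *margin* $\delta$ if, for every member of $\mathcal M(\rho,\beta,D)$,

$$\limsup_nP(\mathrm{err}_n>\delta)\le\alpha\qquad\text{and}\qquad\limsup_nP(\mathrm{err}_n<-\delta)\le\alpha.$$

A margin is thus the normalized half-length of an equal-tailed confidence interval of level $1-2\alpha$, valid over the whole model.

**Theorem 3.4.** *For the EVI and for the extreme quantile alike, the smallest margin of any estimator is*

$$\delta_*=(1+2a)\Big(\frac{z\sigma_*}{2a}\Big)^{2a/(1+2a)}(\beta b_*)^{1/(1+2a)}.$$

*It is attained by $\hat\gamma^*_{k,n}$ and $\hat Q^*_{k,n}(p)$, with*

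$$k\sim\kappa_*m_n,\qquad\kappa_*:=\Big(\frac{z\sigma_*}{2a\beta b_*}\Big)^{2/(1+2a)}.$$

*The Hill and Weissman–Hill estimators attain the margin $\mathcal E(\rho,D)\,\delta_*$.*

*Proof.* By Theorems 3.1 and 3.3(1), the two-level estimators with $k\sim\kappa m_n$ have margin $z\sigma_*\kappa^{-1/2}+\beta b_*\kappa^a$. At $\kappa_*$ this equals $c\beta\kappa_*^a=\delta_*$. The same computation with $(\sqrt D,b_H)$ in place of $(\sigma_*,b_*)$ gives the last assertion.

For the lower bound, suppose that some estimator has margin $\delta<\delta_*$. Choose $\beta'\in(0,\beta)$ with $\delta<c\beta'\kappa_*^a$. Let $k\sim\kappa_*m_n$ and $\epsilon:=\pm\beta'\tau^a$, so that $k\epsilon^2\to\beta'^2\kappa_*^{1+2a}$. For each sign we construct a stationary chain $(V_t)$, with law $P_\pm$, and put $X_t:=1/V_t$. We shall show that both laws belong to the model and that they cannot be told apart well enough.

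*Step 1: the margins.* Let $h_n(u):=h(\max(u,1/k))$. The d.f. and the density of $V_t$ on $(0,1)$ will be

$$G(x):=x\exp\Big\{\epsilon\int_{x/\tau}^{1/\tau}\frac{h_n(v)}v\,dv\Big\},\qquad f(x)=\{1-\epsilon h_n(x/\tau)\}\frac{G(x)}x.$$

Then $U(1/w)=1/G^{-1}(w)$ has the form (1.1), with

$$\gamma=\frac1{1-\epsilon h(1/k)},\qquad\eta(G(x))=-\epsilon\,\frac{h(1/k)-h_n(x/\tau)}{1-\epsilon h_n(x/\tau)}.\tag{3.12}$$

For $x\le\tau/k$ we have $\eta(G(x))=0$. Uniformly in $x>\tau/k$, (3.9) gives $|\eta(G(x))|\le\beta'x^a(1+o(1))$ and $\ln(G(x)/x)=O(|\epsilon|\ln k)=o(1)$. So $F\in\mathcal F(\rho,\beta)$ for large $n$.

Put $g_n(u):=(f(\tau u)-1)/\epsilon$ for $u<1/\tau$, and $g_n(u):=0$ otherwise. Then $g_n\to Th$ pointwise, with $T$ as in (3.3). By (3.9), $|g_n(u)|\le M\min(u^{-1/4},u^{-1})$ for large $n$. Hence $g_n\to Th$ in $L^2$.

*Step 2: the transitions.* Let $\xi:=TL$. Explicitly,

$$\xi(u)=-\ln u-(1+1/a)(1-u^a)\quad\text{on }(0,1],$$

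and $\xi=0$ elsewhere, so that $\int\xi=0$. Since $T$ is an isometry commuting with $S^*$, equations (3.10) and (3.5) give

$$(I-S^*)Th=(1-\pi\lambda)\xi,\qquad(1-\pi\lambda)\|\xi\|^2=\mu^2\sigma_*^2.\tag{3.13}$$

Let $\xi_n(u):=\xi(\max(u,1/k))$. Then $\xi_n\to\xi$ in $L^2$ and $\sup|\epsilon\xi_n|\to0$. Define

$$\pi_n(x):=\pi\{1+\epsilon(1-\pi)\xi_n(x/(q\tau))\}1_{\{x<q\}},\qquad s_n(y):=f(y)-q\,\pi_n(qy)f(qy).$$

If $D=1$, read $\pi_n=0$ and $s_n=f$. If $D>1$, then $f(qy)/f(y)\to1$ uniformly, so $s_n>0$ on $(0,1)$ for large $n$.

From $x$, the chain moves to $x/q$ with probability $\pi_n(x)$. Otherwise it restarts with density $\bar s_n:=s_n/\int s_n$. Since $\int s_n=\int(1-\pi_n)f$, the density $f$ is stationary. This defines $P_\pm$.

For $u<1/\tau$,

$$\frac{s_n(\tau u)-(1-\lambda)}\epsilon=g_n(u)-\{1+\epsilon(1-\pi)\xi_n(u)\}S^*g_n(u)-\lambda(1-\pi)\xi_n(u).$$

By (3.13), the right-hand side converges in $L^2$ to $\{1-\pi\lambda-\lambda(1-\pi)\}\xi=(1-\lambda)\xi$. As $\epsilon^2\tau=O(1/n)$ and $\int\xi=0$, we get $\int s_n=1-\lambda+o(n^{-1/2})$, and then

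$$\|\bar s_n-1-\epsilon\,\xi(\cdot/\tau)\|_{L^2(0,1)}=o(n^{-1/2}).\tag{3.14}$$

*Step 3: the likelihood ratio.* We have $dP_\pm/dP_0=f(V_1)\prod_{t<n}(1+Z_t)$, where

$$1+Z_t=\begin{cases}1+\epsilon(1-\pi)\xi_n(V_{t+1}/\tau)&\text{if }V_{t+1}=V_t/q,\\[2pt]\{1-\epsilon(S\xi_n)(V_t/\tau)\}\,\bar s_n(V_{t+1})&\text{otherwise.}\end{cases}$$

By (3.8), $\Delta_t(\xi)=\xi(V_{t+1}/\tau)-(S\xi)(V_t/\tau)$. In the first case this equals $(1-\pi)\xi(V_{t+1}/\tau)$. In the second case, the $P_0$-law of $(V_t,V_{t+1})$ has Lebesgue density at most 1 on the unit square, so the cross term in $Z_t$ is $O(1/n)$ in $L^2$. Using (3.14) and $\xi_n\to\xi$, we obtain

$$E_0\{Z_t-\epsilon\Delta_t(\xi)\}^2=o(1/n).$$

The r.v.'s $Z_t-\epsilon\Delta_t(\xi)$ are martingale differences under $P_0$. Their sum and their sum of squares are therefore both $o_p(1)$. Also $f(V_1)\to1$ in probability. Lemma 3.1 and a Taylor expansion now give, under $P_0$,

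$$\ln\frac{dP_\pm}{dP_0}=\pm\Lambda_n-\frac J2+o_p(1),\qquad\Lambda_n:=|\epsilon|\sum_{t<n}\Delta_t(\xi)\xrightarrow{d}N(0,J).\tag{3.15}$$

By (3.13) and (2.3),

$$J=\beta'^2\kappa_*^{1+2a}\mu^2\sigma_*^2=(z\beta'/\beta)^2<z^2.$$

*Step 4: both laws belong to the model.* Under $P_\pm$ we have $W_t=G(V_t)$. For large $n$ the restart probability is at least $(1-\pi)/2$ from every state, so (3.6) gives (D1).

Let $e_n^0(x):=k^{-1/2}\sum_{t\le n}(1_{\{V_t\le\tau x\}}-\tau x)$. By Lemma 3.1 and linearity, $\Lambda_n$ and any finite set of values of $e_n^0$ are jointly asymptotically normal under $P_0$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), those values are asymptotically normal under $P_\pm$, with the same covariance and a shifted mean.

Their variances under $P_\pm$ are bounded, so their expectations converge to that mean. The centred r.v.'s

$$e_n^0(x)-E_\pm e_n^0(x)=e_n(G(\tau x)/\tau)$$

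therefore converge to the centred Gaussian limit associated with $\nu_*$. Since $G(\tau x)/\tau\to x$, (D1) yields (D2) with $\nu=\nu_*$. Thus $P_\pm\in\mathcal M(\rho,\beta,D)$.

*Step 5: the contradiction.* For any events $A_n$, (3.15) and Fatou's lemma give

$$\liminf_n\{P_-(A_n)+P_+(A_n^c)\}\ge\liminf_nE_0\min\Big(\frac{dP_-}{dP_0},\frac{dP_+}{dP_0}\Big)\ge2\Phi(-\sqrt J)>2\alpha.\tag{3.16}$$

For the EVI, take $A_n=\{\hat\gamma_n>1\}$. By (3.12), $\sqrt{m_n}(1/\gamma-1)\to\mp c\beta'\kappa_*^a$ under $P_\pm$. For large $n$, the event $A_n$ thus implies $\mathrm{err}_n>\delta$ under $P_-$, and $A_n^c$ implies $\mathrm{err}_n<-\delta$ under $P_+$. The left-hand side of (3.16) is then at most $2\alpha$, a contradiction.

For the quantile, (1.1) and $G^{-1}(\tau)=\tau(1+O(|\epsilon|))$ give

$$\gamma^{-1}\ln(pQ_p)=(1-1/\gamma)\ln(\tau/p)+O(|\epsilon|)=\epsilon c\,(1+o(1))\ln d_n.$$

The same argument applies with $A_n=\{\hat Q_n>1/p\}$. ∎

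## 4 A Numerical Illustration

Take $\rho=-1$, for which the PLPWM kernel is optimal under independence. The table gives the efficiency that the estimator (2.2) guarantees relative to the Hill estimator. It also gives the efficiency of the PLPWM estimator for the chain $P_0$, computed from (3.4).

| $D$ | 1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $q=j/k$ | 0 | 0.447 | 0.577 | 0.707 | 0.816 |
| $\mathcal E(-1,D)$ | 1.040 | 1.014 | 1.007 | 1.003 | 1.001 |
| PLPWM under $P_0$ | 1.040 | 1.007 | 0.998 | 0.992 | 0.990 |

The rate of convergence here is $n^{-1/3}$, so $\mathcal E^3$ is a ratio of sample sizes. To match the minimax interval, the Hill estimator needs 12.5% more data when $D=1$, but only 2.2% more when $D=2$.

## 5 Concluding Comments

- The advantage of the PLPWM estimator is largest for independent data, and serial dependence can remove it for every $\rho<0$. Every kernel other than Hill's loses to the Hill estimator for some uniformly ergodic Markov chain.

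- Given a bound $D$, the combination (2.2) of two PLPWM estimates restores the advantage for all $-3\le\rho<0$. With the kernel (2.1), the resulting equal-tailed intervals are minimax among all procedures. The gain is small, so the result also shows that the Hill estimator is very nearly minimax when extremes cluster.

- Theorem 3.4 treats $\rho$, $\beta$ and $D$ as given, and we have not studied their estimation. It concerns confidence limits; for mean squared error, optimality is proved only among kernel estimators. Reduced-bias estimators do not contradict these bounds, since they need the form of $\eta$ and not only a bound on it.
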